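# Goodhart's Law Holds for Almost Every Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodhart's law predicts that optimising a proxy reward too hard lowers the true return. In reinforcement learning it has been observed experimentally, and proved for adversarial or heavy-tailed errors. We prove it for *typical* proxies, with independent light-tailed errors, under arbitrary transition dynamics. First, in every finite discounted MDP, KL-regularised optimisation Goodharts on average whenever the reference policy is weakly informed about the true reward. Our lower bound on the drop does not depend on the number of states. Second, if the true return depends on $N$ decisions, then Goodharting occurs with *probability tending to one* as $N$ grows. This holds even for a uniform reference policy, in which case the true return rises and falls unboundedly many times. The guaranteed drop is about $\beta^2+N^{-2/3}$, where $\beta$ measures how informed the reference is, and both exponents are optimal. Finally, in a Gaussian model, we give an early stopping rule that avoids Goodharting at vanishing cost.

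## 1 Introduction

A reinforcement learning (RL) agent is trained on a reward that somebody wrote down or fitted to data, and this proxy never agrees exactly with the true objective. *Goodhart's law* is the prediction that, past some point, further optimisation of the proxy does harm.

Karwowski et al. (2024) made this prediction measurable. They traced the true return as regularisation is removed, found a drop in 19.3% of their randomly generated experiments, and explained geometrically how such a drop can arise. Their explanation does not determine how likely the drop is, or how large. This leaves three questions open. *Does Goodhart's law hold for a typical proxy in an arbitrary environment? How large a drop does it guarantee? What does it cost to avoid the drop?*

Existing theory suggests that independent, light-tailed errors are harmless. We show that in a Markov decision process (MDP) they are enough to force Goodharting, whatever the dynamics. We first prove this for the average training curve, in MDPs of every size (Theorem 1). We then prove it for almost every individual proxy in a large MDP, with the optimal exponents (Theorem 2 and Proposition 2). Both proofs rest on an exact cancellation between the distribution of the action gaps and the soft Bellman equation. Lastly, we relax the stopping rule of Karwowski et al. so that, in a Gaussian model, its loss tends to zero (Theorem 3).

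### 1.1 Related Work

Skalse et al. (2022) show that, over all stochastic policies, a non-trivial proxy is hackable unless it orders policies as the true reward does. This produces a badly ordered pair of policies, but an optimiser need not visit that pair. Zhuang and Hadfield-Menell (2020) prove harm for proxies that omit features. Karwowski et al. (2024) and Laidlaw et al. (2025) guard against the worst reward within a given distance. Our results concern the optimiser's actual path and a typical error.

Random errors have mostly been studied when a single outcome is selected. Gao et al. (2023) note that independent Gaussian noise then gives a monotone curve. El-Mhamdi and Hoang (2024) and Kwa et al. (2024) find strong Goodharting for heavy-tailed errors, but not for independent light-tailed ones. These models select from a continuum of outcomes. In ours, each state has finitely many actions and each action receives one error, so the results do not conflict.

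Marklund et al. (2026) and Aouad et al. (2026) bound what limited information about a random true reward can achieve. Khalaf et al. (2025) argue that certain inference-time methods give at most one interior extremum, whereas we find many in large MDPs. Müller and Cayci (2024) show that the error of entropy regularisation decays exponentially at a rate set by the smallest action gap. We need estimates that survive as this gap tends to zero.

We borrow several ideas. Perturbing an arbitrary instance is smoothed analysis (Spielman and Teng, 2004). Conditioning a random linear program on its optimal basis goes back to Dyer et al. (1986). The exponent $2/3$ comes from the balance familiar in cube-root asymptotics (Kim and Pollard, 1990). Section 5 combines Bayesian shrinkage (Smith and Winkler, 2006) with a margin argument in the style of Tsybakov (2004). Gupta et al. (2021) select policies for noisy linear objectives by debiasing instead.

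## 2 Preliminaries

We consider a finite MDP with $n$ states, $m\ge2$ actions, transition function $\tau$, initial distribution $\mu$ and discount $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$ and $\tau_{s,a}\phi=\sum_{s'}\tau(s'\mid s,a)\phi(s')$.

A policy $\pi$ has transition matrix $\tau^\pi$, Green matrix $G^\pi=(I-\gamma\tau^\pi)^{-1}$, state occupancy $d^\pi=\mu G^\pi$, and occupancy measure $\eta^\pi(s,a)=d^\pi(s)\pi(a\mid s)$. Its return under a reward $R$ is $J_R(\pi)=\eta^\pi\cdot R$. The true reward is $R_0$ and the proxy is $R_1$, with returns $J_0$ and $J_1$. The orthogonal projection onto the span of the differences $\eta^\pi-\eta^{\pi'}$ is $M_\tau$.

### 2.1 Typical Proxies

**Definition 1 (Regular proxy).** Let $\kappa\ge1$. A random reward $R_1$ is *$\kappa$-regular* if its entries are independent, and each entry $X$ has a positive $C^1$ density $f$ with
$$|(\log f)'(x)|\le\kappa(1+|x|),\qquad \mathbb E\,e^{X^2/\kappa^2}\le2 .$$

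The main example is $R_1=R_0+\sigma\xi$, where $\xi$ is standard Gaussian and $\sigma>0$. Given its projected angle to $R_0$, the direction of $M_\tau R_1$ is then uniformly distributed. The definition also allows unequal variances and any bounded systematic bias.

### 2.2 Measuring the Drop

For a reward $U$, the Maximal Causal Entropy policy $\mathrm{MCE}(U)$ (Ziebart, 2010) is
$$\pi(a\mid s)=e^{U(s,a)+\gamma\tau_{s,a}Y-Y(s)},\qquad Y(s)=\log\sum_a e^{U(s,a)+\gamma\tau_{s,a}Y}.\tag{1}$$
It is unchanged by potential shaping of $U$. Maximising $R_1$ with a per-step KL penalty of strength $\alpha$ towards the reference policy $\mathrm{MCE}(U)$ gives
$$\pi_\alpha=\mathrm{MCE}(U+R_1/\alpha).$$

The choice $U=0$ is the MCE training method of Karwowski et al. The choice $U=\beta R_0$ models a reference that imitates a noisily rational demonstrator. For small $\beta$ it is barely better than uniform.

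**Definition 2 (Drop).** Let $\pi_\star=\lim_{\alpha\to0}\pi_\alpha$ be the optimal policy for $R_1$, which is almost surely unique. We set
$$g(\alpha)=J_0(\pi_\alpha)-J_0(\pi_\star),\qquad \mathrm{Drop}=\sup_{\alpha>0}g(\alpha).$$
*Goodharting* occurs if $\mathrm{Drop}>0$.

The normalised drop height of Karwowski et al. is $\mathrm{Drop}/(\max J_0-\min J_0)$. When $\|R_0\|_\infty\le1$, it is at least $\mathrm{Drop}/(2H)$. All proofs are in the appendix.

## 3 Goodharting is Inevitable in Reinforcement Learning

### 3.1 The average curve

Our first result requires only that the true reward is bounded and not trivial. It allows the reference policy to be noisy.

**Theorem 1.** *Let $\|R_0\|_\infty\le1$ and $\max J_0-\min J_0\ge b>0$, and let $R_1$ be $\kappa$-regular. Let $U$ be independent of $R_1$, with $\|U\|_\infty\le\kappa$ and $\mathbb EU=\beta R_0$ for some $\beta\in[0,1]$. There are $c,C>0$, depending only on $m,\gamma,\kappa,b$, such that for all $0<\alpha\le c$,*
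$$c\beta\alpha-C\alpha^2\log^2(1/\alpha)\ \le\ \mathbb Eg(\alpha)\ \le\ C\beta\alpha+C\alpha^2\log^2(1/\alpha).$$
*In particular, if $\beta>0$, then*
$$\sup_\alpha\mathbb Eg(\alpha)\ \ge\ c\beta^2/\log^2(2/\beta).$$

Thus the last stage of optimisation always loses true return on average, and the loss does not vanish as the environment grows. Whenever full optimisation improves on the reference policy, the average curve must rise to an interior peak and then fall.

### 3.2 Almost every curve

If only one decision matters, a lucky proxy can get it right. A statement about almost every proxy therefore needs many decisions to matter. For a deterministic policy $\pi$, let $\pi^{s\to a}$ be $\pi$ with the action at $s$ replaced by $a$. The *influence* of $s$ is
$$I_s(\pi)=\max_a|J_0(\pi^{s\to a})-J_0(\pi)|.$$

**Definition 3 (Spread reward).** A reward $R_0$ is *$(N,b)$-spread* if $\|R_0\|_\infty\le1$ and, for every deterministic $\pi$, at least $N$ states have $I_s(\pi)\ge b/N$.

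This places no upper bound on any occupancy, so terminal states and bottlenecks are allowed. The following sufficient condition applies to every transition function.

**Proposition 1.** *Suppose that $\mu(s)\ge b/n$ for all $s$, that $\|R_0\|_\infty\le1$, and that $\|M_\tau R_0\|_2^2\ge bn$. Then $R_0$ is $(N,b')$-spread for some $N\ge b'n$, where $b'>0$ depends only on $m,\gamma,b$.*

**Theorem 2.** *Let $R_0$ be $(N,b)$-spread, let $R_1$ be $\kappa$-regular, and let $U=\beta R_0$ with $\beta\in[0,1]$. Fix $\varepsilon\in(0,1/2]$. There are $c,C>0$, depending only on $m,\gamma,\kappa,b,\varepsilon$, such that for every $h$ with*
$$N^{-2/3}\le h\le\max(\beta^2,N^{-2/3}),$$
*the following hold with probability at least $1-C\exp(-c\sqrt{\log(1/h)})$.*

1. *Some $\alpha\le\sqrt h$ has $g(\alpha)\ge h^{1+\varepsilon}$.*
2. *If $\beta=0$, then as $\alpha$ decreases, $g(\alpha)$ falls from at least $h^{1+\varepsilon}$ to at most $-h^{1+\varepsilon}$ on at least $c\sqrt{\log N}$ disjoint intervals.*

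Taking $h=N^{-2/3}$ shows that Goodharting has probability $1-o(1)$ as $N\to\infty$, uniformly over environments, true rewards and $\beta$. For fixed $\beta>0$, taking $h$ to be a small constant shows that the drop is bounded away from zero with probability as close to one as we like. For $\beta=0$, the familiar picture of a single hump is almost never exact.

Neither exponent can be improved.

**Proposition 2.** *For every $n\ge2$ there is an MDP with an $(n,1)$-spread reward such that, for $R_1=R_0+\sigma\xi$ and $U=\beta R_0$ with $\beta\in[0,1]$, with probability at least $1-1/n$,*
$$\mathrm{Drop}\le C_{\gamma,\sigma}\big(\beta^2+(\log n/n)^{2/3}\big).$$

## 4 Explaining Why the Law Holds

This section outlines the mechanism behind the proofs.

At a small temperature $\alpha$, the policy $\pi_\alpha$ differs appreciably from $\pi_\star$ only at *near-ties*. These are states where two proxy $Q$-values differ by about $\alpha$. A state is a near-tie with probability $O(\alpha)$, so a trajectory meets two different near-ties with probability $O(\alpha^2)$. Up to this error, $g(\alpha)$ is a sum of separate contributions.

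One might expect softening a near-tie to hurt on average, since it moves weight to an action that the proxy ranks lower. One might also expect the effect to depend on the dynamics. Suppose that the two actions return to the state with discounted probabilities $1-k_0$ and $1-k_1$. Let $t$ be their signed gap divided by $\alpha$, and let $y(t)$ be the local soft value. Softening then moves the occupancy measure along an edge of the occupancy polytope, by the signed fraction
$$k_1y'(t)\quad(t<0),\qquad k_0y'(t)\quad(t>0).$$
These two sides do not balance.

However, the gap is not symmetrically distributed either. The change of variables from rewards to gaps has a Jacobian, which makes the density of $t$ proportional to $k_0$ on the left and to $k_1$ on the right. The product is $k_0k_1y'(t)$ on *both* sides. The mean effect is therefore proportional to $y(\infty)-y(-\infty)$.

This difference is exactly the preference of $U$ between the two actions. For $U=\beta R_0$ it agrees with the true preference, which gives a gain of order $\beta\alpha$. For $U=0$ it vanishes, leaving a centred sum over at least about $\alpha N$ near-ties. Informally,
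$$g(\alpha)\approx\beta\alpha\pm\sqrt{\alpha/N}-O(\alpha^2).$$
Optimising over $\alpha$ gives $\beta^2+N^{-2/3}$. Widely separated temperatures are governed by different near-ties, so each supplies a fresh random sign. This produces the oscillations, and it drives the probability of Goodharting to one.

## 5 Preventing Goodharting at Vanishing Cost

Karwowski et al. stop training when the proxy gain per unit of occupancy distance falls below $\sin\theta\,\|M_\tau R_1\|_2$, where $\theta$ bounds the projected angle between the rewards. This is safe in the worst case, but lost 10–44% of the reward on average in their experiments. They ask for a principled relaxation.

In the Gaussian model below, their threshold has order $\sqrt n$. A short argument shows that a far smaller threshold suffices.

**Theorem 3.** *Suppose that $d^\pi(s)\le\chi/n$ for all $\pi,s$. Let $R_0$ and $\xi$ be independent standard Gaussian vectors, and let $R_1=R_0+\sigma\xi$. Let $\pi_1,\dots,\pi_K$, with $K\ge2$, be computed from $R_1$ and the MDP alone. For $\varepsilon\in(0,1)$ put*
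$$\vartheta=\sigma\sqrt{2(1+\sigma^2)\log(8K/\varepsilon)}.$$
*There is $C$, depending only on $m,\gamma,\sigma,\chi,\varepsilon$, such that with probability at least $1-\varepsilon$, for all $i$:*

1. *If $J_1(\pi_{i+1})-J_1(\pi_i)\ge\vartheta\|\eta^{\pi_{i+1}}-\eta^{\pi_i}\|_2$, then $J_0(\pi_{i+1})\ge J_0(\pi_i)$.*
2. *$J_0(\pi_i)\le J_0(\pi_\star)+C(\log K/n)^{2/3}$.*
3. *If $J_1(\pi_\star)-J_1(\pi_i)\le\vartheta\|\eta^{\pi_\star}-\eta^{\pi_i}\|_2$, then $J_0(\pi_i)\ge J_0(\pi_\star)-C(\log K/n)^{2/3}$.*

Suppose that we run steepest ascent, stop when the test in (1) first fails, and do so within $K$ segments. Steepest ascent uses the best feasible direction, so the hypothesis of (3) holds at that point. With probability $1-\varepsilon$, the true return never decreases before we stop. The result is also within $O((\log K/n)^{2/3})$ of both $\pi_\star$ and the best of the $K$ checkpoints.

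## 6 Discussion

**Significance and implications:** Goodharting needs no heavy tails, missing features or adversary. Observing a drop is therefore not, by itself, evidence that a reward model is systematically flawed. Under the hypotheses of Theorem 2, the frequency of a positive drop tends to one, so the informative statistic is its size.

**Key assumptions:** Each state-action pair must carry an independent noise component. Bounded correlated errors may be added to independent Gaussian noise, since we can condition on them. Theorems 1 and 2 concern exact KL-regularised optimisation. The experiments of Karwowski et al. use bounded state-based rewards and a finite grid of temperatures, so they are not literally instances of these theorems.

**Limitations and future work:** Our constants are independent of the state space, but they deteriorate rapidly as $\gamma\to1$ or as the noise vanishes. Theorem 2 uses a noise-free reference, and Theorem 3 uses a Gaussian true reward. It remains open whether Theorem 2 holds for steepest ascent or for Boltzmann-rational policies.

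## A Proofs

The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on the parameters named in the result being proved. We write $x_\pm=\max(\pm x,0)$ and $d=d^{\pi_\star}$, and $V_0^\pi$ for the true value function of $\pi$.

We use the performance difference identity (Kakade and Langford, 2002):
$$J_R(\pi')-J_R(\pi)=\eta^{\pi'}\cdot A_R^\pi,\qquad A_R^\pi(s,a)=R(s,a)+\gamma\tau_{s,a}V_R^\pi-V_R^\pi(s).\tag{2}$$

Let $\rho^\pi(s)=\mathbb E\gamma^t$, where $t$ is the first time that $\pi$ visits $s$. Splitting the trajectory at this time gives
$$J_0(\pi^{s\to a})-J_0(\pi)=\rho^\pi(s)\big(V_0^{\pi^{s\to a}}(s)-V_0^\pi(s)\big),\qquad \rho^\pi\le d^\pi\le H\rho^\pi.\tag{3}$$

Finally, Cramer's rule gives $\det(I-\gamma\tau^\pi)=D_s/G^\pi(s,s)$, where the minor $D_s>0$ does not depend on the action at $s$. Hence
$$\det(I-\gamma\tau^\pi)=D_s\big(1-\mathbb E_s^\pi\gamma^{\text{first return time to }s}\big),\tag{4}$$
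and the last factor lies in $[1-\gamma,1]$.

### A.1 The law of the action gaps

Let $V$ be the optimal value function of $R_1$, and define
$$z(s,a)=V(s)-\gamma\tau_{s,a}V,\qquad \Delta=z-R_1\ge0,\qquad \zeta_s=1+\max_a|z(s,a)|.$$
Let $f_{s,a}$ and $F_{s,a}$ be the density and distribution function of $R_1(s,a)$.

**Lemma 1.**

*(a) The triple $\big(\pi_\star,V,(\Delta(s,a))_{a\ne\pi_\star(s)}\big)$ has density*
$$\det(I-\gamma\tau^\pi)\prod_{s,a}f_{s,a}\big(z(s,a)-\Delta(s,a)\big)$$
*on the set where these gaps are positive, with $\Delta(s,\pi(s))=0$.*

*(b) Given $(V,\pi_\star)$, the gaps are independent. For $a\ne\pi_\star(s)$ and $\delta\le1$,*
$$\delta e^{-C\zeta_s^2}\le\mathbb P(\Delta(s,a)\le\delta\mid V,\pi_\star)\le C\delta\zeta_s.$$

*(c) $\mathbb P(\pi_\star=\pi^{s\to a}\mid V)\le e^{C\zeta_s^2}\,\mathbb P(\pi_\star=\pi\mid V)$.*

*Proof.* Rewards with a tie between optimal actions lie in finitely many hyperplanes. For a fixed deterministic $\pi$, the map $(V,\Delta)\mapsto z-\Delta$ is linear and block triangular, with absolute determinant $\det(I-\gamma\tau^\pi)$. By the Bellman equation, it maps the region of positive gaps bijectively onto the rewards whose unique optimal actions are those of $\pi$. This proves (a).

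A regular density satisfies
$$e^{-C(1+|x|)^2}\le f(x)\le f(x)/F(x)\le C(1+|x|).\tag{5}$$
For the first inequality, note that $f\ge c$ somewhere in $[-C,C]$, and integrate $(\log f)'$. For the last, note that $f\ge cf(x)$ on $[x-(1+|x|)^{-1},x]$.

By (a), the gaps are conditionally independent, and the probability in (b) is $1-F(z-\delta)/F(z)$. It lies between $\int_{z-\delta}^zf$ and $\int_{z-\delta}^zf/F$, so (5) gives (b).

Integrating out the gaps shows that $\mathbb P(\pi_\star=\pi\mid V)$ is proportional to
$$\det(I-\gamma\tau^\pi)\prod_s\frac{f_{s,\pi(s)}}{F_{s,\pi(s)}}\big(z(s,\pi(s))\big).$$
Now (4) and (5) give (c). ∎

**Lemma 2.** *Let $Z=\sum_sd(s)\zeta_s$. For all $p\ge1$ and all $s$, we have $\|\zeta_s\|_{L^p}+\|Z\|_{L^p}\le C\sqrt p$. Moreover,*
$$\mathbb E\sum_sd(s)\Big(\zeta_s^2+\zeta_s\sum_a\tau_{s,a}G^{\pi_\star}\zeta\Big)\le C.$$

*Proof.* For a random function $\phi\ge0$ on states, let $[\phi]_p=\max_s\|\phi(s)\|_{L^p}$. Put $\mathcal P\phi(s)=\max_a\tau_{s,a}\phi$ and $\mathcal G\phi(s)=\max_\pi G^\pi\phi(s)$. Bounding a maximum of $p$-th powers by their sum gives $[\mathcal P\phi]_p\le m^{1/p}[\phi]_p$.

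It suffices to treat $p$ so large that $m^{1/p}\le2/(1+\gamma)$. The Bellman equation $\mathcal G\phi=\phi+\gamma\mathcal P\mathcal G\phi$ then gives $[\mathcal G\phi]_p\le2H[\phi]_p$.

Since $|V|\le\mathcal G(\max_a|R_1(\cdot,a)|)$, we get $[\zeta]_p\le C\sqrt p$. Next, $Z\le\mu\cdot\mathcal G\zeta$. The last sum in the statement is at most $\mu\cdot\mathcal G(\zeta^2+m\zeta\,\mathcal P\mathcal G\zeta)$, which has bounded mean by Hölder's inequality. ∎

### A.2 Reduction to independent near-ties

Fix $\delta\in(0,1/2)$ and a deterministic $U$ with $\|U\|_\infty\le\kappa$. Define
$$A_s=\{a:\Delta(s,a)\le\delta\},\qquad T=\{s:|A_s|\ge2\},\qquad T_2=\{s:|A_s|=2\}.$$
Let $\mathcal F$ be generated by $V$ and the sets $A_s$. It determines $\pi_\star$ outside $T$, and therefore the following quantities, all computed by following $\pi_\star$ outside $T$.

- Starting from $\mu$, let $t\ge0$ be the first time in $T$, and put $u_s=\mathbb E[\gamma^t\mathbf 1\{s_t=s\}]$. Then $\sum_Tu_s\le1$.
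- Starting with action $a\in A_s$ at $s\in T$, let $t\ge1$ be the next time in $T$. Put $q_{s,a}(s')=\mathbb E[\gamma^t\mathbf 1\{s_t=s'\}]$ and $r_{s,a}(R)=\mathbb E\sum_{i<t}\gamma^iR(s_i,a_i)$.
- Put $k_{s,a}=1-q_{s,a}(s)\in[1-\gamma,1]$ and $\iota_s=\max_{a\in A_s}\sum_{s'\in T\setminus\{s\}}q_{s,a}(s')$.

The expectations in this list are over trajectories only. All of our errors will be controlled by
$$\mathcal E=\delta^2+\sum_{s\in T}u_s\big(\iota_s+\delta\zeta_s+\mathbf 1\{s\notin T_2\}\big).$$

**Lemma 3.** *$\mathbb E\mathcal E\le C\delta^2$ and $\mathbb E\sum_Tu_s\le C\delta$.*

*Proof.* We have $u_s\le d(s)$ and $q_{s,a}(s')\le(\tau_{s,a}G^{\pi_\star})(s')$. Condition on $(V,\pi_\star)$ and apply Lemma 1(b). The event $s\in T$ has probability at most $C\delta\zeta_s$, and $s\in T\setminus T_2$ has probability at most $C\delta^2\zeta_s^2$. Distinct states $s,s'$ both lie in $T$ with probability at most $C\delta^2\zeta_s\zeta_{s'}$. Sum these bounds and use Lemma 2. ∎

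For $s\in T_2$, label the actions of $A_s$ as $0,1$, using a fixed order on the action set. We drop the index $s$ when it is clear, and set
$$x_s=\Delta(s,0)-\Delta(s,1),\qquad \nabla_sR=\frac{r_1(R)}{k_1}-\frac{r_0(R)}{k_0},\qquad w_s=u_s\nabla_sR_0.$$
Thus $\pi_\star(s)=\mathbf 1\{x_s>0\}$ and $|w_s|\le Cu_s$.

For $t\in\mathbb R$, let $y=y_s^U(t)$ be the unique solution of $p_0+p_1=1$, where
$$p_0=e^{-t_++r_0(U)-k_0y},\qquad p_1=e^{-t_-+r_1(U)-k_1y}.$$
Define
$$\lambda=\frac{k_1p_1}{k_0p_0+k_1p_1},\qquad \psi_s^U(t)=\lambda-\mathbf 1\{t>0\}.$$
Finally, define a probability density on $[-\delta,\delta]$ by
$$\nu_s(x)=\frac{k_0\mathbf 1\{x<0\}+k_1\mathbf 1\{x>0\}}{(k_0+k_1)\delta}.$$
It gives mass $\alpha/\delta$ to $[-\alpha,\alpha]$.

**Lemma 4 (Cancellation).**

*(a) The function $y$ is continuous, and for $0<|\alpha t|<\delta$,*
$$\nu_s(\alpha t)\,\psi_s^U(t)=\frac{k_0k_1}{(k_0+k_1)\delta}\,y'(t).\tag{6}$$
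*Also $y(t)-r_i(U)/k_i\asymp|y'(t)|\asymp|\psi_s^U(t)|\asymp e^{-|t|}$, where $i=\mathbf 1\{t>0\}$. The function $y$ increases on $t<0$ and decreases on $t>0$.*

*(b) For $\beta\in[0,1]$,*
$$w_s\big(\psi_s^{\beta R_0}(t)-\psi_s^0(t)\big)\ge c\beta\,u_s(\nabla_sR_0)^2\,\mathbf 1\{|t|\le1\}.$$

*Proof.* Differentiate $p_0+p_1=1$ in $t$. This gives $y'=\lambda/k_1$ for $t<0$, and $y'=(\lambda-1)/k_0$ for $t>0$. Both (6) and the monotonicity follow.

Since $p_i\le1$ and $\max(p_0,p_1)\ge1/2$, we have $|y|\le C$. Hence $p_i\ge c$ and $p_{1-i}\asymp e^{-|t|}$. The remaining estimates follow, using $y-r_i(U)/k_i=-\log(1-p_{1-i})/k_i$.

For (b), take $U=\beta R_0$ and differentiate in $\beta$. We get $\partial_\beta y=r_0(R_0)/k_0+\lambda\nabla_sR_0$, and then
$$\partial_\beta\lambda=\lambda(1-\lambda)\big(k_1(1-\lambda)+k_0\lambda\big)\nabla_sR_0.$$
Integrate this, noting that $\lambda(1-\lambda)\ge c$ when $|t|\le1$. ∎

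For each $s$, let $a_s$ be the first action other than $\pi_\star(s)$ that attains $I_s(\pi_\star)$. Call $s$ *pivotal* if $A_s=\{\pi_\star(s),a_s\}$. By Lemma 1(b), states are pivotal independently given $(V,\pi_\star)$, and
$$\mathbb P(s\text{ is pivotal}\mid V,\pi_\star)\ge\delta e^{-C\zeta_s^2}\qquad\text{if }\delta\zeta_s\le c.\tag{7}$$

**Lemma 5 (Reduction).** *On an extended probability space there are variables $(\tilde x_s)_{s\in T_2}$, conditionally independent given $\mathcal F$ and with densities $\nu_s$, such that*
$$\mathbb E\sup_{\alpha\le\delta/(2\log(1/\delta))}\Big|g(\alpha)-\sum_{s\in T_2}w_s\psi_s^U(\tilde x_s/\alpha)\Big|\le C\delta^2.\tag{8}$$
*Moreover,*
$$\sum_{s\text{ pivotal}}\big(I_s(\pi_\star)-|w_s|\big)_+\le C\mathcal E.\tag{9}$$

*Proof.* **Step 1: remove actions with large gaps.** By shaping invariance, $\pi_\alpha=\mathrm{MCE}(U-\Delta/\alpha)$. Let $Y$ be its soft value in (1). Let $\hat Y$ and $\hat\pi$ solve the same equations with actions restricted to $A_s$.

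All gaps are non-negative, and every state has an action with gap zero. Hence $\|Y\|_\infty$ and $\|\hat Y\|_\infty$ are at most $H(\kappa+\log m)$. The two soft Bellman operators are $\gamma$-contractions, and at $\hat Y$ they differ by at most $Ce^{-\delta/\alpha}\le C\delta^2$. So the soft values, the action probabilities and the true returns of $\pi_\alpha$ and $\hat\pi$ all differ by $O(\delta^2)$.

**Step 2: compute the policy.** Outside $T$ the equation for $\hat Y$ is linear. Iterating it gives, for $s\in T$ and $a\in A_s$,
$$U(s,a)+\gamma\tau_{s,a}\hat Y=r_{s,a}(U)+\sum_{s'\in T}q_{s,a}(s')\hat Y(s').$$
Therefore
$$\hat\pi(a\mid s)=\exp\big(-\Delta(s,a)/\alpha+r_{s,a}(U)-k_{s,a}\hat Y(s)+O(\iota_s)\big).$$
These probabilities sum to one, and $k_{s,a}\ge1-\gamma$. For $s\in T_2$ it follows that $\hat Y(s)=y_s^U(x_s/\alpha)+O(\iota_s)$. Thus $\hat\pi(i\mid s)=p_i+O(\iota_s)$, with $p_i$ evaluated at $t=x_s/\alpha$.

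**Step 3: compute the return.** Let $\pi$ be any policy supported on the sets $A_s$. Then $J_0(\pi)-\sum_Tu_sV_0^\pi(s)$ does not depend on $\pi$. For $s\in T$,
$$V_0^\pi(s)\sum_a\pi(a\mid s)k_{s,a}=\sum_a\pi(a\mid s)r_{s,a}(R_0)+O(\iota_s).$$
For $s\in T_2$ this reads
$$V_0^\pi(s)=\frac{r_0(R_0)}{k_0}+\frac{k_1\pi(1\mid s)}{k_0\pi(0\mid s)+k_1\pi(1\mid s)}\,\nabla_sR_0+O(\iota_s).\tag{10}$$
Apply (10) to $\hat\pi$ and to $\pi_\star$, and use $|V_0^\pi|\le H$ on $T\setminus T_2$. Uniformly over the stated range of $\alpha$,
$$g(\alpha)=\sum_{T_2}w_s\psi_s^U(x_s/\alpha)+O(\mathcal E).$$

**Step 4: decouple the gaps.** Fix $s\in T_2$, and condition on $\mathcal F$ and on the gaps at all other states. By Lemma 1(a), the density of $x_s$ on $[-\delta,\delta]$ is proportional to
$$\det(I-\gamma\tau^\pi)\,f_{s,0}(z(s,0)-x_+)\,f_{s,1}(z(s,1)-x_-),$$
where $\pi(s)=i=\mathbf 1\{x>0\}$ and $\pi=\pi_\star$ elsewhere.

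The last factor in (4) lies in $[k_i-\iota_s,k_i]$ and is at least $1-\gamma$. By regularity, the density is therefore proportional to $\nu_s(x)e^{O(\iota_s+\delta\zeta_s)}$. Its total variation distance from $\nu_s$ is at most $C(\iota_s+\delta\zeta_s)$. This bound is $\mathcal F$-measurable, so it survives averaging over any of the other gaps.

Now reveal the $x_s$ in a fixed order. At each step, maximally couple the conditional law of $x_s$ with a variable $\tilde x_s$ of law $\nu_s$. The $\tilde x_s$ are independent given $\mathcal F$, and
$$\mathbb P(x_s\ne\tilde x_s\mid\mathcal F)\le C(\iota_s+\delta\zeta_s).$$
Since $|w_s\psi_s^U|\le Cu_s$, Lemma 3 gives (8).

**Step 5: compare weights with influences.** For pivotal $s$, equations (3) and (10) give
$$I_s(\pi_\star)\le|w_s|+Cu_s\iota_s+2H(\rho^{\pi_\star}(s)-u_s).$$
The difference $\rho^{\pi_\star}(s)-u_s\ge0$ counts trajectories that reach $s$ after entering $T$ elsewhere. From $s'\in T$, the discounted probability of reaching $T\setminus\{s'\}$ is at most $H\iota_{s'}$. The discounted time spent there is thus at most $H^2\iota_{s'}$. Hence $\sum_T(\rho^{\pi_\star}(s)-u_s)\le H^2\sum_Tu_s\iota_s$, which proves (9). ∎

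### A.3 Proof of Theorem 1

We first show that the proxy's optimal policy cannot typically lie on a plateau of the true return.

**Lemma 6.** *Under the hypotheses of Theorem 1, $\mathbb E\sum_sI_s(\pi_\star)\ge c$.*

*Proof.* Let $\phi(\pi,s)=\max_a|V_0^{\pi^{s\to a}}(s)-V_0^\pi(s)|\le2H$. Fix a deterministic policy $\pi'$, and draw a trajectory $s_0,s_1,\dots$ from it, independently of $R_1$. Let $\pi^{(t)}$ agree with $\pi'$ on $\{s_0,\dots,s_{t-1}\}$ and with $\pi_\star$ elsewhere. Consider
$$\sum_{i<t}\gamma^iR_0(s_i,\pi'(s_i))+\gamma^tV_0^{\pi^{(t)}}(s_t).$$
Given $R_1$ and $s_0,\dots,s_t$, its next increment has mean $\gamma^t\big(V_0^{\pi^{(t+1)}}(s_t)-V_0^{\pi^{(t)}}(s_t)\big)$. Telescoping gives
$$\mathbb E|J_0(\pi')-J_0(\pi_\star)|\le\sum_t\gamma^t\,\mathbb E\phi(\pi^{(t)},s_t).$$

Let $B_t$ be the event that $\zeta_{s_i}\le K$ for all $i<t$. By Lemma 2 and independence, it fails with probability at most $Ct/K$.

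Fix $V$, a path $s_0,\dots,s_t$ satisfying $B_t$, and a policy $\pi$ that agrees with $\pi'$ on $s_0,\dots,s_{t-1}$. At most $m^t$ values of $\pi_\star$ lead to $\pi^{(t)}=\pi$. By Lemma 1(c), their total conditional probability is at most $e^{CtK^2}\mathbb P(\pi_\star=\pi\mid V)$. The path has the same probability under $\pi$ as under $\pi'$. Summing over paths and policies, and using (3), we obtain
$$\gamma^t\,\mathbb E[\phi(\pi^{(t)},s_t);B_t]\le e^{CtK^2}\,\mathbb E\sum_sd(s)\phi(\pi_\star,s)\le He^{CtK^2}\,\mathbb E\sum_sI_s(\pi_\star).$$

Take $\pi'$ to be first the best and then the worst policy for $R_0$. For every $t_0\ge1$,
$$b\le C\Big(\gamma^{t_0}+\frac1K+t_0e^{Ct_0K^2}\,\mathbb E\sum_sI_s(\pi_\star)\Big).$$
Choose $t_0$ and $K$ so that the first two terms contribute at most $b/2$. ∎

*Proof of Theorem 1.* Set $\delta=2\alpha\log(1/\alpha)$, so that (8) applies for small $\alpha$.

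By (3), $\sum_sI_s(\pi_\star)\mathbf 1\{\zeta_s>K\}\le2HZ/K$. For a large constant $K$, Lemmas 2 and 6 therefore give $\mathbb E\sum_sI_s(\pi_\star)\mathbf 1\{\zeta_s\le K\}\ge c$. By (7), (9) and Lemma 3,
$$\mathbb E\sum_{T_2}|w_s|\ge c\delta-C\delta^2\ge c\delta/2.$$
Cauchy–Schwarz and Lemma 3 now yield
$$c\delta\le\frac{\big(\mathbb E\sum_{T_2}|w_s|\big)^2}{\mathbb E\sum_{T_2}u_s}\le\mathbb E\sum_{T_2}u_s(\nabla_sR_0)^2\le C\delta.\tag{11}$$

Condition on $U$. Integrating (6), and using $e^{-\delta/\alpha}\le\delta^2$, gives
$$\mathbb E[\psi_s^U(\tilde x_s/\alpha)\mid\mathcal F,U]=\frac\alpha\delta\,\frac{k_0k_1}{k_0+k_1}\,\nabla_sU+O(\delta^2).$$
The map $\nabla_s$ is linear and $\mathcal F$-measurable, so averaging over $U$ replaces $\nabla_sU$ by $\beta\nabla_sR_0$. By (8),
$$\mathbb Eg(\alpha)=\frac{\beta\alpha}\delta\,\mathbb E\sum_{T_2}\frac{k_0k_1}{k_0+k_1}\,u_s(\nabla_sR_0)^2+O(\delta^2).$$
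Together with (11), this proves the two-sided bound. For the last claim, take $\alpha$ to be a small constant times $\beta/\log^2(2/\beta)$. ∎

### A.4 Proof of Theorem 2

We may assume that $h$ is small, since otherwise a large $C$ makes the claim vacuous. Set
$$\ell=\sqrt{\log(1/h)},\qquad\Lambda=e^\ell,\qquad\delta=h^{(1+\varepsilon)/2},\qquad L=\lfloor\varepsilon\ell/8\rfloor,$$
and let $\alpha_j=\delta\Lambda^{-2j}$ for $1\le j\le L$. Then
$$h^{1/2+3\varepsilon/4}\le\alpha_j\le\frac{\delta}{2\log(1/\delta)},\qquad\alpha_jN\ge h^{-1/2}.$$
Note that $e^{C\ell}=h^{-o(1)}$. Call an event *likely* if it fails with probability at most $Ce^{-c\ell}$. An intersection of $O(L)$ likely events is likely.

**Step 1: every scale has influential near-ties.** By Lemmas 2 and 3, it is likely that $Z\le\sqrt\ell$ and $\mathcal E\le\Lambda\delta^2$.

At least $N$ states have $I_s(\pi_\star)\ge b/N$. By (3), each of them has $d(s)\ge b/(2HN)$. If $Z\le\sqrt\ell$, then at least $N/2$ of them have $\zeta_s\le4H\sqrt\ell/b$. By (7) and Chebyshev's inequality, it is likely that at least $e^{-C\ell}\delta N$ of these are pivotal.

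By (9), at most $CN\mathcal E\le C\Lambda\delta^2N$ of those pivotal states have $|w_s|<b/(2N)$. This is a vanishing fraction. So it is likely that the $\mathcal F$-measurable set
$$S_0=\{s\in T_2:|w_s|\ge b/(2N)\}$$
has at least $e^{-C\ell}\delta N$ elements.

Let $S_j=\{s\in S_0:|\tilde x_s|\le\alpha_j\}$. Given $\mathcal F$, it contains each member of $S_0$ independently with probability $\alpha_j/\delta$. By Chebyshev's inequality, $|S_j|\ge e^{-C\ell}\alpha_jN$ is likely. By Markov's inequality and Lemma 3, so is $\sum_{S_j}u_s\le\Lambda\alpha_j$. Hence it is likely that, for all $j$,
$$\sum_{S_j}w_s^2\ge e^{-C\ell}\frac{\alpha_j}N,\qquad\sum_{S_j}u_s(\nabla_sR_0)^2\ge\frac{\big(\sum_{S_j}|w_s|\big)^2}{\sum_{S_j}u_s}\ge e^{-C\ell}\alpha_j.\tag{12}$$

**Step 2: separate the scales.** In Steps 2–4 we condition on $\mathcal F$ and study
$$X_j=\sum_{T_2}w_s\psi_s^0(\tilde x_s/\alpha_j).$$
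The *level* of $s$ at scale $j$ is $y_{s,j}=y_s^0(\tilde x_s/\alpha_j)$. At this scale, call $s$ *outer* if $y_{s,j}<\delta^2$, *inner* if $y_{s,j}>y_s^0(0)-1/\Lambda$, and *active* otherwise. Split $X_j=X_j^{\rm out}+X_j^{\rm in}+X_j^{\rm act}$ accordingly.

By Lemma 4(a), $|X_j^{\rm out}|\le C\delta^2$, inner states have $|\tilde x_s|\le C\alpha_j/\Lambda$, and active states have
$$c\alpha_j/\Lambda\le|\tilde x_s|\le C\alpha_j\log(1/\delta).$$
Since $\Lambda/\log(1/\delta)\to\infty$, these last ranges are disjoint for different $j$ and lie in $(0,\delta)$. So each state is active at no more than one scale.

Condition on a level $y_{s,j}=y\in[\delta^2,y_s^0(0))$. Then $t=\tilde x_s/\alpha_j$ takes two values, one on each side of zero. Their probabilities are proportional to $\nu_s(\alpha_jt)/|(y_s^0)'(t)|$. The derivative has opposite signs at these two points, so Lemma 4(a) gives
$$\mathbb E[\psi_s^0(\tilde x_s/\alpha_j)\mid y_{s,j}=y]=0,\qquad|\psi_s^0(\tilde x_s/\alpha_j)|\asymp y.\tag{13}$$

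**Step 3: the inner states are negligible.** Let
$$W_j=\{s\in T_2:y_{s,j}\ge\min(y_s^0(-1),y_s^0(1))\},\qquad\Sigma_j^2=\sum_{W_j}w_s^2.$$
The set $W_j$ contains $S_j$ and all inner states. Every level in it is at least $c$, so it contains no outer state.

Given $W_j$, its members are independent, and each is inner with probability at most $C/\Lambda$. Being inner and belonging to $W_j$ both depend only on the level. By (13), the terms of $X_j^{\rm in}$ are therefore conditionally centred. Hence
$$\mathbb E\Big[(X_j^{\rm in})^2+\sum_{s\text{ inner}}w_s^2\ \Big|\ W_j\Big]\le C\Sigma_j^2/\Lambda.$$
By Markov's inequality, it is likely that for all $j$,
$$|X_j^{\rm in}|\le\Lambda^{-1/4}\Sigma_j,\qquad v_j^2:=\sum_{s\text{ active}}w_s^2y_{s,j}^2\ge c\Sigma_j^2.\tag{14}$$

**Step 4: the active states supply independent signs.** Condition, for each state, on the scale at which it is active (if any) and on its level there. The sums $X_j^{\rm act}$ involve disjoint sets of states, so they are now independent.

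By (13), each is a sum of independent centred terms, with variance $\asymp v_j^2$ and fourth moment at most $Cv_j^4$. Hölder's inequality gives
$$\mathbb E(X_j^{\rm act})_+=\mathbb E(X_j^{\rm act})_-\ge cv_j.$$
By the Paley–Zygmund inequality, each of the events $X_j^{\rm act}\ge cv_j$ and $X_j^{\rm act}\le-cv_j$ has probability at least $c$. This argument needs no bound on how unequal the weights are.

Group the scales into disjoint pairs $(j,j+1)$. By a Chernoff bound, it is likely that at least $cL$ pairs have $X_j^{\rm act}\ge cv_j$ and $X_{j+1}^{\rm act}\le-cv_{j+1}$. On the events (12) and (14), each such pair satisfies
$$X_j\ge e^{-C\ell}\sqrt{\alpha_j/N}-C\delta^2,\qquad X_{j+1}\le-e^{-C\ell}\sqrt{\alpha_{j+1}/N}+C\delta^2.\tag{15}$$

**Step 5: conclude.** It is likely that the supremum in (8) is at most $\Lambda\delta^2$. For the first member $j$ of any pair in (15), Lemma 4(b) and (12) then give
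$$g(\alpha_j)\ge e^{-C\ell}\Big(\sqrt{\alpha_j/N}+\beta\alpha_j\Big)-2\Lambda h^{1+\varepsilon}.$$
If $h=N^{-2/3}$, then $\sqrt{\alpha_j/N}\ge h^{1+3\varepsilon/8}$. Otherwise $h\le\beta^2$, and $\beta\alpha_j\ge h^{1+3\varepsilon/4}$. In both cases $g(\alpha_j)\ge h^{1+\varepsilon}$ for small $h$. Since $\alpha_j\le\sqrt h$, this proves the first claim.

If $\beta=0$, then $h=N^{-2/3}$, and the second half of (15) gives $g(\alpha_{j+1})\le-h^{1+\varepsilon}$ in the same way. There are at least $c\sqrt{\log N}$ such pairs, which proves the second claim. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix a deterministic $\pi$ and let $A=A_{R_0}^\pi$. By (2), $M_\tau A=M_\tau R_0$, so $\|A\|_2^2\ge bn$. Since $|A|\le2H$, at least $N=\lceil bn/(8mH^2)\rceil$ states have an action with $A(s,a)^2\ge b/(2m)$. For such a state, (2) gives
$$I_s(\pi)\ge\mu(s)\sqrt{b/(2m)}\ge b'/N.\qquad∎$$

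*Proof of Proposition 2.* Take $n$ absorbing states with uniform $\mu$, and two actions with true rewards $0$ and $1$. Every influence equals $H/n$.

The differences $x_s=R_1(s,1)-R_1(s,0)$ are independent with law $P=\mathcal N(1,2\sigma^2)$. Let $f$ be its density, $P_n$ the empirical law, and $\varsigma$ the logistic function. Then $g(\alpha)=HP_n\phi_\alpha$, where
$$\phi_\alpha(x)=\varsigma(\beta+x/\alpha)-\mathbf 1\{x>0\}.$$

Put $a=\min(\alpha,1)$. We have $\varsigma(\beta+t)-\varsigma(t)\le C\beta e^{-|t|}$. Also, $f(x)-f(-x)$ is non-negative for $x>0$, and is at least $cx$ on $[0,1]$. Therefore
$$P\phi_\alpha\le C\beta a-\int_0^\infty\varsigma(-x/\alpha)\big(f(x)-f(-x)\big)\,dx\le C\beta a-ca^2.$$

Apply Bernstein's inequality to the intervals whose endpoints are $i/n$-quantiles of $P$, and sandwich any other interval between two of them. With probability at least $1-1/n$, every interval $I$ satisfies
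$$|P_n(I)-P(I)|\le C\sqrt{P(I)\log n/n}+C\log n/n.$$

For a standard logistic variable $X$, we have $\phi_\alpha(x)=\mathbb E_X[\mathbf 1\{x>-\alpha(\beta+X)\}-\mathbf 1\{x>0\}]$. This is a mixture of signed indicators of intervals whose mean $P$-mass is at most $Ca$. By Jensen's inequality, for all $\alpha$ at once,
$$g(\alpha)\le C\beta a-ca^2+C\sqrt{a\log n/n}+C\log n/n.$$
Maximising over $a$ proves the claim. ∎

### A.6 Proof of Theorem 3

We can write $(1+\sigma^2)R_0=R_1+\sigma\sqrt{1+\sigma^2}\,\xi'$, where $\xi'$ is standard Gaussian and independent of $R_1$. Consider the at most $2K$ vectors $v=\eta^{\pi_{i+1}}-\eta^{\pi_i}$ and $v=\eta^{\pi_i}-\eta^{\pi_\star}$. By a union bound, with probability at least $1-\varepsilon/2$ they all satisfy
$$|(1+\sigma^2)R_0\cdot v-R_1\cdot v|\le\vartheta\|v\|_2.\tag{16}$$
This proves the first claim.

Let $t=(\log K/n)^{1/3}$. The proxy is regular, so by Lemmas 1 and 2 the expected number of pairs with $0<\Delta(s,a)\le t$ is at most $Cnt$. (This is trivial if $t>1$.) After enlarging $C$, the number itself is at most $Cnt$ with probability at least $1-\varepsilon/2$.

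Fix $i$, and put $v=\eta^{\pi_i}-\eta^{\pi_\star}$ and $r=-R_1\cdot v=\eta^{\pi_i}\cdot\Delta$. Let $q$ be the mass that $\eta^{\pi_i}$ places on actions not chosen by $\pi_\star$. Splitting these actions at gap $t$ gives $q\le Ct+r/t$.

Applying (2) to all rewards bounded by one gives $\|v\|_1\le2Hq$. Also $\|v\|_\infty\le\chi/n$. Hence
$$\vartheta\|v\|_2\le C\sqrt{t^3q}\le C\sqrt{t^4+t^2r}\le Ct^2+r/2.$$
By (16),
$$-3r/2-Ct^2\le(1+\sigma^2)\big(J_0(\pi_i)-J_0(\pi_\star)\big)\le Ct^2-r/2.$$
The upper bound gives the second claim. Under the hypothesis of the third, $r\le\vartheta\|v\|_2$, so $r\le2Ct^2$, and the lower bound completes the proof. ∎
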